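\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Uniform convergence of algorithms for constrained optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corless, Quinn, Boufelja and Shorten proved convergence of a Sinkhorn-Knopp (SK) type algorithm for optimal transport with prior zeroes in the plan, where one marginal constraint is replaced by a penalty of fixed weight, $\gamma$. We prove that its row-normalized plans converge \emph{uniformly in $\gamma$}, for every zero pattern and all marginals, feasible or not, and we determine the rate. The largest error over $\gamma$ after $l$ iterations is either geometrically small, or of exact order $\sqrt{l}\,\ee^{-2\sqrt{\delta l}}$, $1/l$, or $(\log\log\log l)/l$. The pattern and the marginals alone determine the case and the constant $\delta$. All four cases occur in simple models of electric vehicle charging.
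\end{abstract}

\section{Introduction: Optimal Transport (OT) with a relaxed marginal}

Optimal transport (OT) asks how a resource held by a set of sources should be shared among a set of targets at least cost. With entropic regularization, the problem can be solved by alternately rescaling the rows and columns of a matrix. This is the SK algorithm. In many allocation problems some source-target pairs are forbidden, and then there may be no plan with the desired marginals. Corless \emph{et al.}~\cite{CQBS} keep the source marginal and replace the target marginal by a Kullback-Leibler penalty of weight $\gamma$. Their main theorem states that a modified SK algorithm converges to the minimizer, for every zero pattern and every fixed $\gamma>0$.

A designer who wants the targets to be met as closely as the pattern allows will take $\gamma$ large. The standard error bound, of order $\gamma(\gamma/(1+\gamma))^l$ after $l$ iterations, then says nothing until $l$ is about $\gamma\log\gamma$. It is therefore natural to ask whether one number of iterations can serve for all $\gamma$, and how large it has to be.

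In this paper we answer both questions for every zero pattern. Convergence is uniform in $\gamma$, provided that the plan is read after the row update, and there are exactly four types of behaviour. Two of them, geometric decay and decay like $1/l$, are familiar from the SK algorithm. The other two come from the interaction of the penalty with the zeroes. In particular, the uniform rate can be strictly slower than $1/l$, even in a problem where the error is geometric for each fixed $\gamma$ and the limiting SK algorithm has marginal error $O(1/l)$.

\section{Prior work on rates for the SK Algorithm}

The proof in \cite{CQBS} uses Bregman projections and gives no rate. Convergence under more general linear constraints is treated in \cite{LCS}. For fixed $\gamma$, the contraction argument of \cite{Chizat} gives the factor $\gamma/(1+\gamma)$ per iteration; see also \cite{FK}. In \cite{SVP}, a translation-invariant variant is shown to contract by a factor that stays away from one as the penalties grow. That result needs a strictly positive kernel, and so excludes prior zeroes.

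More is known about zeroes for the SK algorithm itself, which corresponds to $\gamma=\infty$. Convergence is geometric if some feasible plan uses every permitted pair \cite{Soules,Qu}. For the other feasible problems, the marginal error is $\Omega(1/l)$ \cite{Qu}, and Wang \cite{WangA} proved the matching bound, $O(1/l)$. For infeasible problems, the limit points are described in \cite{GR,Aas,BV}, and a rate of $1/l$ up to logarithms is proved in \cite{WangB}. The limit of penalized minimizers as the penalty grows is found in \cite{BV}. Holmes \cite{Holmes} describes the passage from $1/l$ to geometric convergence for two blocks, when the zero block is replaced by small entries. None of these results determines the error of the relaxed algorithm when $l$ and $\gamma$ are both large. The mirror descent analysis of \cite{Leger,AKL} can be adapted to that regime, but on its own it bounds the marginal error only by $O(l^{-1/2})$.

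We borrow several ideas. Nested quadratic programs and iterated logarithms describe gradient descent on degenerate separable data \cite{Soudry}, and gradient flows on quiver representations \cite{HKKP}. Our levels adapt these constructions, and, as in \cite{HKKP}, we compare the true trajectory with an approximate one. In \cite{WBTY}, gradient descent is shown to drift away from the regularization path on a degenerate data set; a similar effect causes our triple logarithm. Lemma~\ref{lem:descent} contains the mirror descent inequality just mentioned, and the way we turn it into a $1/l$ bound follows \cite{DGK,GN}. Our contribution is the description of the iterates jointly in $l$ and $\gamma$, and the resulting classification, with matching lower bounds.

Section~\ref{sec:problem} sets out the problem and defines its depth. The main result is stated in Section~\ref{sec:main}. Section~\ref{sec:prop} estimates every entry of the iterates and of the minimizer, and Section~\ref{sec:conv} completes the proof. Examples are given in Section~\ref{sec:example}.

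\section{The OT problem with prior zero-constraints}
\label{sec:problem}

There are $m$ sources with masses $\tilde u_i>0$, and $n$ targets with desired masses $\tilde v_j>0$. The two totals need not agree. Let $\cZ$ be the set of forbidden pairs, and $\cE$ the set of remaining pairs, $e=(i,j)$, which we call \emph{edges}. We assume that every row and every column contains an edge.

A \emph{plan} is a nonnegative $m\times n$ matrix, $T=\{t_{ij}\}$, that vanishes on $\cZ$. Its vector of column sums is $v_T$. Let $\cV(\tilde u)$ be the set of plans with row sums $\tilde u$, and let $\cU(\tilde u,v)\equiv\{T\in\cV(\tilde u):v_T=v\}$. Put $KL(x|y)\equiv\sum(x\log(x/y)-x+y)$, where the sum runs over coordinates, or over edges in the case of plans. Fix a plan, $K=\{k_{ij}\}$, that is positive on every edge; it encodes the costs and the ideal plan. The problem of \cite{CQBS} is
\begin{equation}
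\min_{T\in\cV(\tilde u)}KL(T|K)+\gamma\,KL(v_T|\tilde v).
\label{eq:problem}
\end{equation}
Its unique minimizer is $T^*$, and $v^*\equiv v_{T^*}$. Dependence on $\gamma$ is suppressed in the notation. We write
\[
\theta\equiv\frac{\gamma}{1+\gamma},\qquad \eta\equiv1-\theta,\qquad\text{so that}\qquad \ee^{-1/\gamma}\le\theta\le\ee^{-1/(1+\gamma)}.
\]
The norm $\|\cdot\|_1$ is entrywise. Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on $K,\tilde u,\tilde v$, but \emph{never on $l$ or $\gamma$}. The same applies to $O(\cdot)$, and $x\asymp y$ means $cy\le x\le Cy$.

\paragraph{The algorithm}
The two algorithms of \cite{CQBS} produce the same iterates. We use the following form.

\medskip
\noindent{\bf Algorithm 1.} Start from $d_{2j}(0)=1$. For $l=0,1,\dots$, set
\[
d_{1i}(l+1)=\frac{\tilde u_i}{\sum_jk_{ij}d_{2j}(l)},\qquad
d_{2j}(l+1)=\left(\frac{\tilde v_j}{\sum_id_{1i}(l+1)k_{ij}}\right)^{\theta},\qquad
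t_{ij}(l+1)=d_{1i}(l+1)k_{ij}d_{2j}(l+1).
\]

For $l\ge1$, the column sums of $T(l)$ are $v_j(l)=\tilde v_jd_{2j}(l)^{-1/\gamma}$. Let $P(l)$ be the plan after the row update,
\[
p_{ij}(l)\equiv d_{1i}(l+1)k_{ij}d_{2j}(l),
\]
and let $q(l)$ be its vector of column sums. Unlike $T(l)$, this plan is always feasible for \eqref{eq:problem}.

For $g\in\mathbb R^n$, define
\[
p_{ij}[g]\equiv\frac{\tilde u_ik_{ij}\ee^{g_j}}{\sum_{j'}k_{ij'}\ee^{g_{j'}}},\qquad
q[g]\equiv v_{P[g]},\qquad S(g)\equiv g+\log\tilde v-\log q[g].
\]
With $g(l)\equiv\log d_2(l)$, we have $g(0)=0$, $g(l+1)=\theta S(g(l))$ and $P(l)=P[g(l)]$. The map $S$ preserves order and commutes with adding a constant to all coordinates. Hence it is nonexpansive in $\|\cdot\|_\infty$. So $\theta S$ has a unique fixed point, $g^*$, and $\|g^*\|_\infty\le\gamma\|S(0)\|_\infty$. By \cite[Lemma~2]{CQBS}, the plan given by a fixed point of Algorithm~1 solves \eqref{eq:problem}. Thus $T^*=P[g^*]$ and $g^*=\gamma\log(\tilde v/v^*)$. We will often use the elementary inequalities
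\begin{equation}
\left|\log\frac{p_e[g]}{p_e[h]}\right|\le2\|g-h\|_\infty,\qquad
|x-y|\le(x+y)\min\{1,|\log(x/y)|\}\quad(x,y>0).
\label{eq:elem}
\end{equation}
They yield the known bound
\begin{equation}
\|g(l)-g^*\|_\infty+\|P(l)-T^*\|_1\le C\gamma\theta^l.
\label{eq:known}
\end{equation}

\paragraph{Levels and depth}
We now sort the edges into levels. Let $\bar v$ be the unique minimizer of $KL(v|\tilde v)$ over the achievable marginals, $\{v_T:T\in\cV(\tilde u)\}$. A vector $z\in\mathbb R^{m+n}$ has a row part, $\check z$, and a column part, $\hat z$. Put
\[
\Delta_ez\equiv\check z_i-\hat z_j\quad\text{for }e=(i,j),\qquad
\langle z,w\rangle\equiv\sum_j\bar v_j\hat z_j\hat w_j.
\]

\emph{Level $0$.} Set $\cC_0\equiv\cE$, $\cW_0\equiv\mathbb R^{m+n}$, and
\[
\hat z_{0j}\equiv\log\frac{\tilde v_j}{\bar v_j},\qquad
\check z_{0i}\equiv\max_{j:(i,j)\in\cE}\hat z_{0j},\qquad
\cF_0\equiv\{e\in\cE:\Delta_ez_0>0\},\qquad
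\lambda_0(w)\equiv\sum_i\tilde u_i\check w_i-\sum_j\bar v_j\hat w_j.
\]

\emph{Level $r\ge1$.} Given a non-empty edge set, $\cC_r$, and a subspace, $\cW_r$, let $z_r$ solve
\begin{equation}
\min\{\langle z,z\rangle:\ z\in\cW_r,\ \Delta_ez\ge1\ \text{for all }e\in\cC_r\},
\label{eq:QP}
\end{equation}
and set $\cF_r\equiv\{e\in\cC_r:\Delta_ez_r>1\}$ and $\lambda_r(w)\equiv\langle z_r,w\rangle$.

\emph{From level $r\ge0$ to level $r+1$.} A \emph{multiplier} is a nonnegative vector, $y$, indexed by $\cC_r\setminus\cF_r$, such that
\begin{equation}
\lambda_r(w)=\sum_ey_e\Delta_ew\qquad\text{for all }w\in\cW_r.
\label{eq:mult}
\end{equation}
Let $\cE_r$ be the set of edges on which some multiplier is positive, and put
\[
\cC_{r+1}\equiv\cC_r\setminus(\cE_r\cup\cF_r),\qquad
\cW_{r+1}\equiv\{w\in\cW_r:\Delta_ew=0\text{ for all }e\in\cE_r\}.
\]
The construction stops at the first $r$ for which $\cC_{r+1}$ is empty. We call this value the \emph{depth}, $N$. The sets $\cE_r$ and $\cF_r$, $0\le r\le N$, partition $\cE$. If $\cF_0$ is non-empty, we put
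\[
\delta\equiv\min_{e\in\cF_0}\Delta_ez_0>0.
\]
All of these objects depend only on $\cZ$, $\tilde u$ and $\tilde v$.

\begin{lemma}
\label{lem:levels}
The construction is well defined and terminates. The multipliers at level $0$ are the plans in $\cU(\tilde u,\bar v)$, and every row and column meets $\cE_0$. For each $r\le N$, the set $\cE_r$ is non-empty and is the support of a multiplier.
\end{lemma}

\begin{IEEEproof}
If some $\bar v_j$ were zero, the derivative of $KL(\cdot|\tilde v)$ at $\bar v$ towards the positive vector $q[0]$ would be $-\infty$. So $\bar v$ is positive. No plan in $\cU(\tilde u,\bar v)$ uses an edge $(i,j)\in\cF_0$. Otherwise we could move mass within row $i$ to a column $j'$ with $\hat z_{0j'}>\hat z_{0j}$, which changes $KL(\cdot|\tilde v)$ at the rate $\hat z_{0j}-\hat z_{0j'}<0$. For $r=0$, \eqref{eq:mult} says that $y$ has marginals $\tilde u$ and $\bar v$, so the assertions about level $0$ follow. Since every row meets $\cE_0$, the form $\langle\cdot,\cdot\rangle$ is positive definite on $\cW_1$.

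Suppose that level $r$ is defined and has a multiplier. By averaging, it has one, $y$, with support $\cE_r$. Suppose that $\cC_{r+1}$ is non-empty and \eqref{eq:QP} is infeasible at level $r+1$. By Gordan's theorem of the alternative, there is a non-zero $x\ge0$ such that $\sum_{e\in\cC_{r+1}}x_e\Delta_e$ vanishes on $\cW_{r+1}$. On $\cW_r$, this functional then equals $\sum_{e\in\cE_r}x'_e\Delta_e$ for some real $x'_e$. For small $\kappa>0$, the vector $y+\kappa(x-x')$ is a multiplier at level $r$ which is positive somewhere outside $\cE_r$. This is a contradiction.

Hence $z_{r+1}$ exists, and it is unique and non-zero. The Karush-Kuhn-Tucker conditions supply a multiplier, which is non-zero because $\lambda_{r+1}(z_{r+1})>0$. So each level removes at least one edge.
\end{IEEEproof}

\begin{remark}
If the exact marginals are feasible, then $\bar v=\tilde v$, $z_0=0$ and $\cF_0$ is empty. In this case, $N=0$ means that some feasible plan uses every edge. In general, $N\ge2$ means that strict complementarity fails in the first quadratic program \eqref{eq:QP}.
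\end{remark}

\section{Main result: convergence uniformly in the penalty}
\label{sec:main}

Define the worst error over all penalties,
\[
E(l)\equiv\sup_{\gamma>0}\|P(l)-T^*\|_1.
\]
Let $\omega(x)\equiv1$ if $N\le1$, and $\omega(x)\equiv1+\log\log\log(x+16)$ if $N\ge2$. The next two statements are proved in Section~\ref{sec:conv}.

\begin{theorem}
\label{th:main}
For every $\cZ$, $K$, $\tilde u$ and $\tilde v$, we have $E(l)\to0$. More precisely, for all sufficiently large $l$:
\begin{itemize}
\item[(i)] if $N=0$ and $\cF_0$ is empty, then $E(l)\le C\rho^l$ for some $\rho<1$;
\item[(ii)] if $N=0$ and $\cF_0$ is non-empty, then $E(l)\asymp\sqrt l\,\ee^{-2\sqrt{\delta l}}$;
\item[(iii)] if $N=1$, then $E(l)\asymp1/l$;
\item[(iv)] if $N\ge2$, then $E(l)\asymp(\log\log\log l)/l$.
\end{itemize}
Moreover, for each $a\in(0,1)$ there is a constant, $C_a$, such that
\begin{equation}
\|P(l)-T^*\|_1\le C_a\,\frac{\omega(l)}{l}\left(\frac{\gamma}{1+\gamma}\right)^{al}
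\qquad\text{for all }l\ge1\text{ and all }\gamma>0.
\label{eq:joint}
\end{equation}
\end{theorem}

For the plans $T(l)$, uniform convergence is equivalent to feasibility of the exact marginals.

\begin{corollary}
\label{cor:raw}
If $\cU(\tilde u,\tilde v)$ is non-empty, then \eqref{eq:joint}, (iii) and (iv) also hold with $T(l+1)$ in place of $P(l)$. If it is empty, then $\sup_{\gamma>0}\|T(l)-T^*\|_1\ge c$ for all $l\ge1$.
\end{corollary}

\begin{remark}
The number of iterations that guarantees accuracy $\varepsilon$ for every $\gamma$ is $O(\log\varepsilon^{-1})$ in case (i). In the other cases, it has exact order $\log^2\varepsilon^{-1}$, $\varepsilon^{-1}$ and $\varepsilon^{-1}\log\log\log\varepsilon^{-1}$, respectively. The lower bounds hold for \emph{every} problem in the class concerned, whatever the costs. There is no such lower bound in case (i), since $P(1)=T^*$ when $K$ has rank one. We do not estimate how the constants depend on $K$, $\tilde u$ and $\tilde v$.
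\end{remark}

\section{Properties of the iterates and of the minimizer, $T^*$}
\label{sec:prop}

We show that Algorithm~1 follows a scalar recursion that does not depend on the data. For $r=0,1,\dots$, define
\begin{equation}
s_r(0)=0,\qquad s_r(l+1)=\theta\big(s_r(l)+\alpha_r(l)\big),\qquad
\alpha_r\equiv\ee^{-s_1-\dots-s_r},\qquad\alpha_0\equiv1.
\label{eq:scalar}
\end{equation}
Let $L>1$ be the solution of $L\log L=\gamma$.

\begin{lemma}
\label{lem:scalar}
The recursion \eqref{eq:scalar} has the following properties.
\begin{itemize}
\item[(a)] $s_0(l)=\gamma(1-\theta^l)$ lies between $\frac12\min\{l,\gamma\}$ and $\min\{l,\gamma\}$. Also, $s_{r+1}\le s_r$ and $\ee^{s_{r+1}}\le1+2s_r$.
\item[(b)] For each $r$, $s_r(l)\to\infty$ along any sequence of pairs $(l,\gamma)$ for which $s_0(l)\to\infty$.
\item[(c)] For fixed $\gamma$, $s_r(l)$ and $\alpha_r(l)$ have limits, $s_r^*$ and $\alpha_r^*=s_r^*/\gamma$, where $s_0^*=\gamma$ and $s^*_{r+1}\ee^{s^*_{r+1}}=s^*_r$. The sequence $s_1(l)$ increases to $s_1^*=\log L$.
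\item[(d)] $\ee^{s_1(l)}\asymp\min\{1+l,L\}$ for all $l$, and $\ee^{s_2(l)}\asymp1+s_1(l)$ for $l\le L$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) The bounds on $s_0$ follow from $1-l/\gamma\le\theta^l\le(1+l/\gamma)^{-1}$. Since $\alpha_{r+1}\le\alpha_r$, we have $s_{r+1}\le s_r$. Convexity, and the inequality $\ee^x\le1+2x$ on $[0,1]$, give
\[
\ee^{s_{r+1}(l+1)}-1\le\theta\big(\ee^{s_{r+1}(l)+\alpha_{r+1}(l)}-1\big)\le\theta\big(\ee^{s_{r+1}(l)}-1+2\alpha_r(l)\big).
\]
The last assertion follows by induction on $l$.

(b) Put $b_0\equiv s_0$ and $b_{r+1}\equiv\log(1+2b_r)$. Then $s_r\le b_r$, and $b_r(l)$ is nondecreasing in $l$. Along the given sequence, $\gamma\to\infty$ and $b_r(l)\to\infty$. We prove that $s_r(l)/b_r(l)\to1$, by induction on $r$. This is trivial for $r=0$. Assume it for $r$, fix $\kappa>0$, and let $l'\equiv\max\{0,l-\lfloor\kappa\gamma\rfloor\}$. Either $s_r(l')=0$ or $\theta^{l-l'}=\ee^{-\kappa}+o(1)$. Therefore
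\[
A\equiv\sum_{\tau=l'}^{l-1}\theta^{l-\tau}\alpha_r(\tau)=s_r(l)-\theta^{l-l'}s_r(l')\ge(1-\ee^{-\kappa}-o(1))\,b_r(l).
\]
For $l'\le\tau\le l$, we have $s_{r+1}(\tau)\le\theta^{\tau-l}s_{r+1}(l)\le\ee^\kappa s_{r+1}(l)$. Hence $s_{r+1}(l)\ge A\exp(-\ee^\kappa s_{r+1}(l))$. Taking logarithms,
\[
\ee^\kappa s_{r+1}(l)\ge\log A-\log b_{r+1}(l)\ge(1-o(1))\,b_{r+1}(l).
\]
Since $\kappa$ is arbitrary, the induction is complete.

(c) For $0\le\alpha\le1$, the map $x\mapsto\theta(x+\alpha\ee^{-x})$ is an increasing $\theta$-contraction of $[0,\infty)$. So $s_1(l)$ increases, and convergence of $\alpha_r(l)$ implies convergence of $s_{r+1}(l)$. The limits satisfy $s_r^*=\gamma\alpha_r^*$, which gives the stated relations.

(d) We have $1/\theta=1+1/\gamma$ and $s_{r+1}/\gamma\le s_1^*/\gamma=1/L$. Hence $s_{r+1}(l+1)\ge s_{r+1}(l)+\alpha_{r+1}(l)-1/L$, and so $\ee^{s_{r+1}(l+1)}\ge\ee^{-1/L}(\ee^{s_{r+1}(l)}+\alpha_r(l))$. It follows that
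\[
\ee^{s_{r+1}(l)}\ge\ee^{-l/L}\Big(1+\sum_{\tau<l}\alpha_r(\tau)\Big).
\]
The sum equals $l$ for $r=0$, and is at least $s_1(l)$ for $r=1$. This proves the lower bounds for $l\le L$. For $l>L$, use the monotonicity of $s_1$. The upper bounds follow from (a) and (c).
\end{IEEEproof}

Put $\zeta(l)\equiv\sum_{r=0}^Ns_r(l)z_r$. An edge $e\in\cE_r$ has $\Delta_ez_\nu=1$ for $1\le\nu\le r$, and $\Delta_ez_\nu=0$ for all other $\nu$. An edge $e\in\cF_r$ has the same values for $\nu<r$, and a strictly larger value for $\nu=r$. By Lemma~\ref{lem:scalar}(a), the levels $\nu>r$ contribute only $O(\log(1+2s_r))$ to $\Delta_e\zeta$. Hence there is a constant $b\in(0,1]$ such that
\begin{equation}
\ee^{-\Delta_e\zeta}=\alpha_r\quad(e\in\cE_r),\qquad
\ee^{-\Delta_e\zeta}\le C\alpha_r\ee^{-bs_r}\quad(e\in\cF_r).
\label{eq:sizes}
\end{equation}
The next lemma provides a bounded correction to $\zeta$.

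\begin{lemma}
\label{lem:xi}
There is a bounded Lipschitz map, $\xi$, from a neighbourhood of $0$ in $\mathbb R^N$ to $\mathbb R^{m+n}$, with the following property. Given $\epsilon$ in this neighbourhood, put $\pi_r\equiv\epsilon_1\cdots\epsilon_r$ and $\pi_0\equiv1$. Let $Q(\epsilon)$ be the matrix with entries $\pi_rk_e\ee^{-\Delta_e\xi(\epsilon)}$ on $\cE_r$, $0\le r\le N$, and zero elsewhere. Then $Q(\epsilon)$ has row sums $\tilde u_i$ and column sums $\bar v_j(1-\sum_{r=1}^N\pi_r\hat z_{rj})$. (For $N=0$, $\xi$ is a single vector.)
\end{lemma}

\begin{IEEEproof}
Consider the linear functionals
\[
G_r(\xi)\equiv\sum_{e\in\cE_r}k_e\ee^{-\Delta_e\xi}\Delta_e-\lambda_r
\]
on $\mathbb R^{m+n}$. Evaluation on the coordinate vectors shows that the required marginals are equivalent to $\sum_r\pi_rG_r(\xi)=0$. By \eqref{eq:mult}, $G_r(\xi)$ vanishes on $\cW_{r+1}$. Choose subspaces with $\cW_r=\cX_r\oplus\cW_{r+1}$, and seek $\xi=\xi_0+\dots+\xi_N$ with $\xi_r\in\cX_r$. Every $G_\nu$ vanishes on $\cW_{N+1}$, and $G_\nu$ vanishes on $\cX_r$ for $\nu<r$. So it suffices to solve
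\begin{equation}
G_r(\xi)+\sum_{\nu>r}\epsilon_{r+1}\cdots\epsilon_\nu\,G_\nu(\xi)=0\quad\text{on }\cX_r,\qquad r=0,\dots,N.
\label{eq:IFT}
\end{equation}

At $\epsilon=0$, equation $r$ involves only $\xi_0,\dots,\xi_r$. Let $y$ be a multiplier with support $\cE_r$. The equation says that $\xi_r$ is a stationary point of
\[
\xi_r\mapsto\sum_{e\in\cE_r}\big(k_e\ee^{-\Delta_e\xi}+y_e\Delta_e\xi\big).
\]
All the $y_e$ here are positive, and $(\Delta_e)_{e\in\cE_r}$ is injective on $\cX_r$. So this function is coercive, and its Hessian is positive definite. We can therefore solve successively for $\xi_0,\dots,\xi_N$. At this solution, the Jacobian of \eqref{eq:IFT} with respect to $\xi$ is block triangular, with invertible diagonal blocks. The implicit function theorem completes the proof.
\end{IEEEproof}

\begin{theorem}
\label{th:track}
For all $l\ge0$, $\gamma>0$ and $e\in\cE$,
\[
\|g(l)-\hat\zeta(l)\|_\infty\le C,\qquad p_e(l)\asymp\ee^{-\Delta_e\zeta(l)}.
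\]
The same estimates hold for $g^*$ and $t_e^*$, with $\zeta^*\equiv\sum_{r=0}^Ns_r^*z_r$. In particular, $p_e(l)\asymp\alpha_r(l)$ and $t_e^*\asymp s_r^*/\gamma$ for $e\in\cE_r$, and all $q_j(l)$ and $v_j^*$ are at least $c$.
\end{theorem}

\begin{IEEEproof}
Put $\epsilon_r(l)\equiv\ee^{-s_r(l)}$, so that $\pi_r=\alpha_r$, and put $\beta\equiv\sum_{r=0}^N\alpha_r\ee^{-bs_r}$. By Lemma~\ref{lem:scalar}(b), there is a constant $\Lambda\ge1$ such that, whenever $s_0(l)\ge\Lambda$, the vector $\epsilon(l)$ lies in the domain of $\xi$, and $\alpha_1(l)$ and $\beta(l)$ are as small as is needed below.

Nonexpansiveness gives $\|g(l)\|_\infty\le s_0(l)\|S(0)\|_\infty$. Hence $g(l)$ and $\zeta(l)$ are bounded while $s_0(l)\le\Lambda+1$. Since $s_0$ increases in steps of at most one, this covers every $l$ up to and including the first one with $s_0(l)\ge\Lambda$, if there is such an $l$.

Now suppose that $s_0(l)\ge\Lambda$, which implies $\theta\ge\frac12$. Let $\phi(l)\equiv\zeta(l)+\xi(\epsilon(l))$. By \eqref{eq:sizes}, the matrix with entries $k_e\ee^{-\Delta_e\phi}$ equals $Q(\epsilon)+O(\beta)$. Its row sums are $\tilde u+O(\beta)$, and normalizing its rows gives $P[\hat\phi]$. So $P[\hat\phi]=Q(\epsilon)+O(\beta)$, and Lemma~\ref{lem:xi} yields
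\[
S(\hat\phi)=\hat\phi+\hat z_0-\log\Big(1-\sum_{r=1}^N\alpha_r\hat z_r+O(\beta)\Big)=\hat\phi+\sum_{r=0}^N\alpha_r\hat z_r+O(\beta).
\]
Here we used $\alpha_1^2\le\beta$ when $N\ge1$. By \eqref{eq:scalar},
\[
\theta S(\hat\phi(l))-\hat\phi(l+1)=\theta\hat\xi(\epsilon(l))-\hat\xi(\epsilon(l+1))+O(\beta(l)).
\]
Next, $|s_r(l+1)-s_r(l)|\le\alpha_r(l)+\eta s_r(l)\le2$, so that
\[
|\epsilon_r(l+1)-\epsilon_r(l)|\le C\ee^{-s_r(l)}(\alpha_r(l)+\eta s_r(l))\le C(\beta(l)+\eta).
\]
Since $\xi$ is bounded and Lipschitz, and $S$ is nonexpansive, we obtain
\begin{equation}
\|g(l+1)-\hat\phi(l+1)\|_\infty\le\theta\|g(l)-\hat\phi(l)\|_\infty+C(\beta(l)+\eta).
\label{eq:defect}
\end{equation}

It remains to sum the errors. Clearly $\sum_{\tau<l}\theta^{l-\tau}\eta\le1$. By concavity of $x\mapsto1-\ee^{-bx}$, and because $1-\ee^{-x}\ge x/2$ on $[0,1]$,
\[
1-\ee^{-bs_r(l+1)}\ge\theta\big(1-\ee^{-b(s_r(l)+\alpha_r(l))}\big)\ge\theta\Big(1-\ee^{-bs_r(l)}+\frac b2\alpha_r(l)\ee^{-bs_r(l)}\Big).
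\]
Iterating, and summing over $r$, gives $\sum_{\tau<l}\theta^{l-\tau}\beta(\tau)\le2(N+1)/b$. So \eqref{eq:defect} proves the first estimate.

It follows that $p_e(l)\asymp\ee^{-\Delta_e\zeta(l)}/\sum_{e'}\ee^{-\Delta_{e'}\zeta(l)}$, where $e'$ runs over the edges in the row of $e$. By \eqref{eq:sizes}, the denominator is bounded above. It is at least one, because the row meets $\cE_0$. Letting $l\to\infty$ gives the estimates for the minimizer. The column sums are bounded below because every column meets $\cE_0$.
\end{IEEEproof}

\section{Uniform convergence of the modified SK algorithm}
\label{sec:conv}

Theorem~\ref{th:track} determines the entries up to constant factors. Three further lemmas turn this into bounds on their differences. Let $\sigma(l)$ and $\sigma^*$ be the masses that $P(l)$ and $T^*$ place outside $\cE_0$.

\begin{lemma}
\label{lem:block}
Put $f(l)\equiv(\sigma(l)+\sigma^*)\min\{1,\gamma\theta^l\}$. There is a $\rho\in(0,1)$, independent of $\gamma$, such that
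\[
\|P(l)-T^*\|_1\le C\rho^l+C\sum_{\tau=0}^l\rho^{l-\tau}f(\tau).
\]
\end{lemma}

\begin{IEEEproof}
Call the connected components of the bipartite graph $\cE_0$ \emph{blocks}. Let $\osc(g)$ be the largest value of $g_j-g_{j'}$ over columns $j,j'$ in a common block. Every $\hat z_r$ is constant on each block. So, by Theorem~\ref{th:track}, $\osc(g)\le C$ on the segment from $g(l)$ to $g^*$.

Define $P^0,q^0,S^0$ in the same way as $P,q,S$, but with the entries of $K$ outside $\cE_0$ set to zero. Adding a constant to $g$ on a block does not change $P^0[g]$. Hence, by \eqref{eq:elem}, $p^0_e\ge c$ on the segment for $e\in\cE_0$, and
\begin{equation}
\|P^0[g(l)]-P^0[g^*]\|_1\le C\osc(g(l)-g^*).
\label{eq:P0}
\end{equation}

Let $R\equiv P-P^0$. Outside $\cE_0$, we have $R_{ij}=p_{ij}$. On $\cE_0$, we have $R_{ij}=-p^0_{ij}\sigma_i/\tilde u_i$, where $\sigma_i$ is the mass of row $i$ of $P$ outside $\cE_0$. So each of the functions $R_{ij}$ and $R_{ij}/q^0_j$ either vanishes identically, or has constant sign and a modulus whose logarithm is Lipschitz in $g$. Each is $O(\sigma(l))$ at $g(l)$, and $O(\sigma^*)$ at $g^*$. By \eqref{eq:elem} and \eqref{eq:known}, its values at these two points differ by $O(f(l))$. The same is true of
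\[
S_j-S^0_j=-\log\Big(1+\sum_iR_{ij}/q_j^0\Big),
\]
because the argument of the logarithm, $q_j/q_j^0$, is at least $c$ at both points. Therefore
\begin{equation}
g(l+1)-g^*=\theta M(l)(g(l)-g^*)+O(f(l)),
\label{eq:linear}
\end{equation}
where $M(l)$ is the average of the Jacobian of $S^0$ over the segment.

This Jacobian has entries $\sum_ip^0_{ij}p^0_{ij'}/(\tilde u_iq^0_j)$. So $M(l)$ is stochastic and block diagonal, and it does not increase $\osc$. Its $(j,j')$ entry is at least $c$ whenever $j$ and $j'$ share a row in $\cE_0$, including when $j=j'$. In a product of $n$ such matrices, all entries within a block are thus at least $c^n$, and the product contracts $\osc$ by the factor $1-c^n$. Iterating \eqref{eq:linear} gives
\[
\osc(g(l)-g^*)\le C\rho^l+C\sum_{\tau<l}\rho^{l-\tau}f(\tau).
\]
The result follows from \eqref{eq:P0} and the estimate for $R$.
\end{IEEEproof}

The second lemma describes the iterates after time $l_0\equiv\lfloor L\rfloor$. Lemma~\ref{lem:scalar}(c) and (d) show that, as $\gamma\to\infty$,
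\begin{equation}
s_1(l_0)=s_1^*+O(1),\qquad
s_2(l_0)=\log s_1^*+O(1)=s_2^*+\log s_2^*+O(1),\qquad
\log s_2^*\sim\log\log\log\gamma.
\label{eq:overshoot}
\end{equation}
Thus $s_2$ \emph{overshoots} its limit by a triple logarithm.

\begin{lemma}
\label{lem:late}
There is a constant $\bar\gamma\ge3$ such that, for $\gamma\ge\bar\gamma$ and $l_0\le l\le\gamma^3$,
\begin{align}
\|g(l)-g^*+\gamma\theta^l\hat z_0\|_\infty&\le C\omega(\gamma)\theta^l,\label{eq:late1}\\
|\log(p_e(l)/t_e^*)-\gamma\theta^l\Delta_ez_0|&\le C\omega(\gamma)\theta^l\qquad(e\in\cE),\label{eq:late2}\\
|p_e(l)-t_e^*|&\le C\gamma^{-4}\theta^l\qquad(e\in\cF_0).\label{eq:late3}
\end{align}
\end{lemma}

\begin{IEEEproof}
For large $\gamma$, we have $\gamma/\log\gamma\le L\le\gamma$. Hence $s_0(l)\ge\gamma/(4\log\gamma)$, while $s_r(l),s_r^*\le\log\gamma$ for $r\ge1$. Let $X(l)$ be the plan with entries $x_e(l)\equiv t_e^*\exp(\gamma\theta^l\Delta_ez_0)$. For $e\in\cF_0$, Theorem~\ref{th:track} bounds each of $p_e(l)$, $t_e^*$ and $x_e(l)$ by $\gamma^C\ee^{-\delta s_0(l)}$. This is at most $\gamma^{-5}$ if $\bar\gamma$ is large. So \eqref{eq:elem} and \eqref{eq:known} give \eqref{eq:late3}. Since $X(l)$ and $T^*$ agree outside $\cF_0$, we also get $X(l)=T^*+O(\gamma^{-4}\theta^l)$.

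Put $h(l)\equiv g^*-\gamma\theta^l\hat z_0$. Normalizing the rows of $X(l)$ gives $P[h(l)]$. As $v_j^*\ge c$, it follows that
\begin{equation}
\log p_e[h(l)]=\log x_e(l)+O(\gamma^{-4}\theta^l),\qquad
\log q[h(l)]=\log v^*+O(\gamma^{-4}\theta^l).
\label{eq:h}
\end{equation}
The second relation, with $g^*=\gamma\log(\tilde v/v^*)$, gives $\theta S(h(l))=h(l+1)+O(\gamma^{-4}\theta^l)$. By nonexpansiveness, $\theta^{-l}\|g(l)-h(l)\|_\infty$ increases by at most $C\gamma^{-4}$ per step. At $l=l_0$, we have $\theta^{-l_0}\le\ee$, and Theorem~\ref{th:track} gives
\[
\|g(l_0)-h(l_0)\|_\infty\le C+C\sum_{r=1}^N|s_r(l_0)-s_r^*|\le C\omega(\gamma).
\]
For $r=1,2$, the last step uses \eqref{eq:overshoot}. For $r\ge3$, both $s_r(l_0)$ and $s_r^*$ are $O(\log s_2^*)$, by Lemma~\ref{lem:scalar}(a). This proves \eqref{eq:late1}. Finally, \eqref{eq:late2} follows from \eqref{eq:late1}, \eqref{eq:elem} and \eqref{eq:h}.
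\end{IEEEproof}

The third lemma combines the mirror descent argument of \cite{Leger,AKL} with a standard flow decomposition. Put
\[
F(T)\equiv\eta\,KL(T|T^*)+\theta\,KL(v_T|v^*),\qquad J(l)\equiv F(P(l)),\qquad D(l)\equiv KL(T^*|P(l)).
\]

\begin{lemma}
\label{lem:descent}
We have $J(l+1)\le J(l)$ and $J(l+1)\le D(l)-D(l+1)$. If $\gamma\ge1$, then $\|P(l)-T^*\|_1\le C\sqrt{J(l)}$.
\end{lemma}

\begin{IEEEproof}
By the log-sum inequality, $H(T)\equiv KL(T|P(l))-KL(v_T|q(l))$ is nonnegative. For $T\in\cV(\tilde u)$,
\[
F(T)+\theta H(T)-KL(T|P(l+1))
=\sum_{(i,j)\in\cE}t_{ij}\Big[\log p_{ij}(l+1)-\eta\log t^*_{ij}-\theta\log p_{ij}(l)+\theta\log\frac{q_j(l)}{v_j^*}\Big].
\]
The bracket depends only on $i$, because $g(l+1)=\eta g^*+\theta g(l)-\theta\log(q(l)/v^*)$. So the left side has the same value, $\mu$, for every $T\in\cV(\tilde u)$. Taking $T=P(l+1)$, $P(l)$ and $T^*$ gives, respectively, $\mu\ge J(l+1)$, $\mu\le J(l)$ and $\mu\le\theta D(l)-D(l+1)$. This proves the first two claims.

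Write $p_{ij}(l)/t^*_{ij}=\ee^{y_j-x_i}$, and label row $i$ by $x_i$ and column $j$ by $y_j$. Regard $p_{ij}(l)-t^*_{ij}$ as a signed flow from $i$ to $j$. On each edge, the flow runs towards the strictly larger label, so it has no directed cycle. It is conserved at every row. It therefore decomposes into flows along simple paths between columns, of total value $\frac12\|q(l)-v^*\|_1$. Each path has fewer than $2n$ edges, and so $\|P(l)-T^*\|_1\le n\|q(l)-v^*\|_1$. Pinsker's inequality gives the last claim.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}

\emph{The bound \eqref{eq:joint}.} We may assume that $a\ge\frac12$. In this part, constants may depend on $a$. There are three ranges to consider.

First, let $\gamma\le\bar\gamma$ or $l\ge\gamma^3$. Then $\gamma\le\max\{\bar\gamma,l^{1/3}\}$, so that
\begin{equation}
(1+\gamma)\theta^{(1-a)l}\le(1+\gamma)\ee^{-(1-a)l/(1+\gamma)}\le C/l,
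\label{eq:easy}
\end{equation}
and \eqref{eq:known} suffices.

Second, let $\gamma>\bar\gamma$ and $l\le2L$. Since $\ee^{-bs_0}\le C/(1+2s_0)\le C\alpha_1$, Theorem~\ref{th:track} and \eqref{eq:sizes} give $\sigma(\tau)\le C\alpha_1(\tau)$ and $\sigma^*\le C/L$. By Lemma~\ref{lem:scalar}(d), $f(\tau)\le C/(1+\tau)$ for $\tau\le l$. Lemma~\ref{lem:block} now gives $\|P(l)-T^*\|_1\le C/l$. This suffices, because $\theta^l\ge\ee^{-2}$.

Third, let $\gamma>\bar\gamma$ and $2L<l<\gamma^3$. Put $l_1\equiv\lfloor al\rfloor\ge l_0$ and $B\equiv\omega(\gamma)\theta^{l_1}$, and consider $l_1\le\tau\le l$. Outside $\cF_0$, \eqref{eq:late2} gives $|\log(p_e(\tau)/t_e^*)|\le CB$. On $\cF_0$, this logarithm is $O(\gamma\theta^\tau)$, and \eqref{eq:late3} applies. So $\|P(\tau)-T^*\|_1\le CB$ and, by Lemma~\ref{lem:descent},
\begin{align}
D(\tau)&\le\sum_e(p_e(\tau)-t_e^*)\log\frac{p_e(\tau)}{t_e^*}
\le CB\|P(\tau)-T^*\|_1+C\gamma^{-3}\theta^{2\tau}\nonumber\\
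&\le CB\min\{B,\sqrt{J(\tau)}\}+CB^2/l.
\label{eq:loj}
\end{align}
Let $A$ be the maximum of $\nu\sqrt{J(l_1+\nu)}$ over $1\le\nu\le l-l_1$, and let $\nu$ attain it. If $\nu=1$, then $A^2\le D(l_1)\le CB^2$. Otherwise put $\nu'\equiv\lfloor\nu/2\rfloor\ge\nu/3$. Lemma~\ref{lem:descent} and \eqref{eq:loj} give
\[
\frac{A^2}{2\nu}\le(\nu-\nu')J(l_1+\nu)\le D(l_1+\nu')\le\frac{C(AB+B^2)}{\nu}.
\]
In both cases, $A\le CB$. Hence
\[
\|P(l)-T^*\|_1\le C\sqrt{J(l)}\le\frac{CB}{l-l_1}\le\frac{C\omega(\gamma)\theta^{al}}{l}.
\]
Since $\gamma=L\log L\le l^2$, we have $\omega(\gamma)\le C\omega(l)$. This proves \eqref{eq:joint}, and with it the upper bounds in (iii) and (iv).

\emph{Case (i).} Here $\cE=\cE_0$, so $f=0$ in Lemma~\ref{lem:block}.

\emph{Case (ii).} Put $\psi(l)\equiv\sqrt{1+l}\,\ee^{-2\sqrt{\delta l}}$. Since $\zeta=s_0z_0$, Theorem~\ref{th:track} gives
\[
f(l)\le C\ee^{-\delta s_0(l)}\min\{1,\gamma\theta^l\}.
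\]
We claim that $f(l)\le C\psi(l)$ for every $\gamma$. If $\gamma\theta^l>1$, then $\gamma>1$ and $l\le(1+\gamma)\log\gamma\le C\gamma^{3/2}$. So $s_0(l)\ge cl^{2/3}$, and the claim holds. If $\gamma\theta^l\le1$, then $s_0(l)\ge\gamma-1$, and
\[
f(l)\le Cx\,\ee^{-\delta x-l/x},\qquad x\equiv1+\gamma.
\]
For $x\le3\sqrt{l/\delta}$, the claim follows from $\delta x+l/x\ge2\sqrt{\delta l}$. For larger $x$, it follows from $x\ee^{-\delta x}\le C\ee^{-2\delta x/3}$. Finally, $\psi(\tau)\le\psi(l)\ee^{2\sqrt{\delta(l-\tau)}}$ for $\tau\le l$, so Lemma~\ref{lem:block} gives $E(l)\le C\psi(l)$.

For the lower bound, take $\gamma=\sqrt{l/\delta}$ and an edge with $\Delta_ez_0=\delta$. For large $l$, Lemma~\ref{lem:late} applies, with $\omega=1$, and \eqref{eq:late2} gives $\log(p_e(l)/t_e^*)\ge\delta\gamma\theta^l/2$. As $t_e^*\asymp\ee^{-\delta\gamma}$,
\[
E(l)\ge p_e(l)-t_e^*\ge t_e^*\delta\gamma\theta^l/2\ge c\gamma\,\ee^{-\delta\gamma-l/\gamma}\ge c\psi(l).
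\]

\emph{Lower bound in case (iii).} Take $e\in\cE_1$. By Theorem~\ref{th:track} and Lemma~\ref{lem:scalar}, $p_e(l)\ge c/(1+l)$ and $t_e^*\le C/L$. Letting $\gamma\to\infty$ with $l$ fixed gives $E(l)\ge c/(1+l)$.

\emph{Lower bound in case (iv).} The quantity $\gamma\log s_2^*/(2s_2^*)$ is continuous in $\gamma$ and tends to infinity. So, for each large $l$, we can choose a large $\gamma$ with
\[
l=\frac{\gamma\log s_2^*}{2s_2^*}.
\]
Then $L=\gamma/s_1^*\le l\le\gamma$. By \eqref{eq:scalar} and \eqref{eq:overshoot},
\[
s_2(l)\ge\theta^ls_2(l_0)\ge\Big(1-\frac l\gamma\Big)(s_2^*+\log s_2^*-C)\ge s_2^*+\tfrac12\log s_2^*-C.
\]
Also $s_1(l)\ge s_1^*-C$, and hence $\alpha_2(l)/\alpha_2^*\le C/\sqrt{s_2^*}\to0$. Take $e\in\cE_2$. For large $l$, Theorem~\ref{th:track} gives $p_e(l)\le t_e^*/2$. Therefore
\[
E(l)\ge\frac{t_e^*}2\ge\frac{c\,s_2^*}{\gamma}=\frac{c\log s_2^*}{2l}\ge\frac{c\log\log\log l}{4l}.
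\]
\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:raw}}

Suppose that $\cU(\tilde u,\tilde v)$ is non-empty, so that $z_0=0$. The plan $T(l+1)$ is a column rescaling of $P(l)$, so $\|T(l+1)-P(l)\|_1=\|v(l+1)-q(l)\|_1$. Hence
\[
\|T(l+1)-T^*\|_1\le2\|P(l)-T^*\|_1+\|v(l+1)-v^*\|_1.
\]
We have $v(l+1)=\tilde v\,\ee^{-g(l+1)/\gamma}$ and $v^*=\tilde v\,\ee^{-g^*/\gamma}$, and both exponents are bounded. So the last term is at most $C\|g(l)-g^*\|_\infty/\gamma$. We bound this in the same three ranges as above.
\begin{itemize}
\item In the first, use \eqref{eq:known} and \eqref{eq:easy}.
\item In the second, Theorem~\ref{th:track} gives $\|g(l)-g^*\|_\infty\le C\log L=C\gamma/L\le C\gamma/l$.
\item In the third, use \eqref{eq:late1} and $\theta^{(1-a)l}\le C_a\gamma/l$.
\end{itemize}
This proves \eqref{eq:joint} for $T(l+1)$. The lower bounds carry over because $P(l)$ is a row rescaling of $T(l)$ with the same row sums as $T^*$. Indeed, this gives $\|P(l)-T(l)\|_1\le\|T(l)-T^*\|_1$, and so $\|P(l)-T^*\|_1\le2\|T(l)-T^*\|_1$.

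If $\cU(\tilde u,\tilde v)$ is empty, then $\tilde v$ has positive distance from the compact set of achievable marginals, which contains $v^*$. For fixed $l$, we have $\|g(l)\|_\infty\le l\|S(0)\|_\infty$, so $v(l)\to\tilde v$ as $\gamma\to\infty$. Thus $\sup_\gamma\|T(l)-T^*\|_1$ is at least that distance. \hfill$\blacksquare$

\section{Example: the four rates in electric vehicle charging}
\label{sec:example}

In the application of \cite{CQBS}, the sources are vehicles and the targets are energy providers. A set $\cI$ of hybrid vehicles may be served only by a set $\cJ$ of providers, so that $\cZ=\cI\times\cJ^c$. Assume that both sets and their complements are non-empty, and define the two load ratios,
\[
x\equiv\frac{\sum_{i\in\cI}\tilde u_i}{\sum_{j\in\cJ}\tilde v_j},\qquad
y\equiv\frac{\sum_{i\notin\cI}\tilde u_i}{\sum_{j\notin\cJ}\tilde v_j}.
\]
A nonnegative vector $v$ with the correct total is achievable iff $\sum_{j\in\cJ}v_j\ge\sum_{i\in\cI}\tilde u_i$.

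If $x<y$, then $\bar v$ is proportional to $\tilde v$ and satisfies this inequality strictly. So $\cE_0=\cE$, and we are in case (i). If $x\ge y$, then $\bar v$ equals $x\tilde v$ on $\cJ$ and $y\tilde v$ on $\cJ^c$. The edges outside $\cE_0$ are those of $\cI^c\times\cJ$, and each has $\Delta_ez_0=\log(x/y)$. For $x>y$, this is case (ii), with $\delta=\log(x/y)$. For $x=y$, these edges all impose the same constraint in \eqref{eq:QP}. They therefore all belong to $\cE_1$, and this is case (iii).

For case (iv), consider four vehicles and four providers, all of unit mass. Each vehicle has its own provider, and three further connections are allowed:
\[
K=\begin{pmatrix}1&1&0&1\\0&1&0&0\\0&0&1&1\\0&0&0&1\end{pmatrix}.
\]
The extra connections form a zigzag, a configuration that also produces iterated logarithms in \cite{HKKP}. The only plan with the exact marginals is the identity, so $\cE_0$ is the diagonal and $\cW_1=\{w:\check w=\hat w\}$. The solution of \eqref{eq:QP} is $\hat z_1=\frac12(1,-1,1,-1)$. All three constraints are active, and the unique multiplier is $y_{12}=y_{34}=\frac12$, $y_{14}=0$. Thus $\cE_2=\{(1,4)\}$ and $N=2$, so that
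\[
\sup_{\gamma>0}\|T(l)-T^*\|_1\asymp\frac{\log\log\log l}{l}.
\]
Theorem~\ref{th:track} shows what happens for large $\gamma$. After about $\gamma/\log\gamma$ iterations, the entry $p_{14}(l)$ has fallen to order $1/\gamma$. Its optimal value has the larger order $(\log\log\gamma)/\gamma$, and the algorithm needs additional time to restore it.

\section{Conclusions}

The convergence theorem of \cite{CQBS} holds uniformly in the penalty, for every pattern of prior zeroes, when the plan is read after the row update. For the plan read after the column update, uniformity holds exactly when the desired marginals are feasible. We have classified the uniform rates, and shown that $(\log\log\log l)/l$ is the best rate valid for all problems. It remains to determine the leading constants, and to find the corresponding classification when both marginals are relaxed.

\end{document}
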